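\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{\LARGE \bf Safe Data-Driven Certification of Maximal Robust Invariant Sets for Linear Parameter-Varying Systems and Its Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
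We study how many samples are needed to certify the maximal \emph{robust control invariant} (RCI) set of an unknown \emph{linear parameter-varying} (LPV) system, when the data must be gathered without ever violating the constraints. We assume i.i.d.\ disturbances with a known tight bound and a regular distribution, a scheduling signal chosen by the experimenter, and an initial RCI set, possibly very small, certified with a margin. We construct one safe experiment that, with high probability, certifies a set containing $1-\epsilon$ times the maximal one. For small $\epsilon$ it takes $\tilde O(d^{3/2}/\epsilon)$ samples, where $d$ is the regressor dimension. The constant is explicit in the margin, the disturbance law, a settling time and a reachability index. On a family of plants, no experiment within the constraints improves this order beyond logarithmic factors. When the disturbance law is known and both it and the constraints are symmetric, a variant competes with every safe experiment started at the origin, even one designed with knowledge of the plant. The main tool is a bound for set-membership estimation that needs no persistency of excitation.
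\end{abstract}

\section{Introduction}

A \emph{robust control invariant} (RCI) set is a region in which some admissible feedback can hold the state forever, whatever bounded disturbance occurs. The maximal RCI set consists of all states from which the constraints can be enforced~\cite{bm}. When the model is unknown, direct data-driven methods impose invariance for every model compatible with a measured trajectory, see~\cite{bisoffi,wang} for time-invariant systems and~\cite{mgp,mmb} for linear parameter-varying (LPV) systems. Mejari, Gupta and Piga~\cite{mgp} observe that their certified set grows with the number of samples. This raises three questions. How close can it get to the maximal set? How many samples does that take? Can they be gathered safely? The last question is circular: a region can be entered once it is certified, but certifying it may need data from inside it.

Set-membership identification gives partial answers. Under an excitation assumption, the set of compatible models shrinks as $\tilde O(1/N)$ in the number $N$ of samples~\cite{li,yi}, which is the optimal order in $N$~\cite{zeng}. Without excitation, the closest result is the $\tilde O(d^3)$ regret bound for set-membership bandits in dimension $d$~\cite{xuli}, where a sharper dependence on $d$ is left open. In experiment design, \cite{wj,peregudin} compare a learner with an experimenter who knows the plant, but do not enforce state constraints. Safe exploration is treated in, \emph{e.g.}, \cite{lu,dean,parsi,prajapat,liu}. To our knowledge, none of these works gives a sample complexity for the maximal RCI set, even for time-invariant systems.

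This paper answers the three questions under three hypotheses. The disturbances are i.i.d., with a known tight bound and a regular distribution. An initial RCI set is certified with a margin, for instance by the method of~\cite{mgp}. The experimenter selects the scheduling signal, although safety does not depend on this. The results are as follows.
\begin{enumerate}
\item Along any bounded trajectory, exciting or not, the prediction uncertainties of the compatible models, truncated at the noise level, sum to $\tilde O(d^{3/2})$ (Theorem~\ref{thm:width}).
\item One safe trajectory certifies $1-\epsilon$ times the maximal RCI set. For small $\epsilon$ its length is $\tilde O(d^{3/2}/\epsilon)$, times an explicit factor that involves a settling time and a reachability index. The algorithm knows neither of these, nor the disturbance law (Theorem~\ref{thm:main}).
\item If the law is known, and it and the constraints are symmetric, a variant excludes with high probability all the models that any given safe experiment from the origin would exclude, once it has run for an explicit multiple of that experiment's length plus the settling time (Theorem~\ref{thm:oracle}).
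\item On a family of plants of every state and scheduling dimension, the bounds in 2) and 3) are optimal up to logarithmic factors (Theorem~\ref{thm:lower}).
\end{enumerate}
These are bounds on samples. The planning problems are not claimed to be solvable in polynomial time, and the numerical constants are not optimized.

Several ideas are borrowed. The weighting in Theorem~\ref{thm:width} is an online form of $\ell_1$ Lewis weights~\cite{cp,wy}, used with the determinant argument of~\cite{aps}. Its proof encodes a model by the mistakes of an online predictor~\cite{bps}, here of second-order perceptron type~\cite{ccg}. Splitting the state into two components comes from tube-based control~\cite{mayne}. Lemma~\ref{lem:follow} and the change of model in Theorem~\ref{thm:oracle} are in the spirit of the explore-or-exploit and simulation lemmas of~\cite{ks}.

\section{Notations and Preliminaries}

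We write $\|z\|_V\triangleq(z^\top Vz)^{1/2}$, $\otimes$ for the Kronecker product, and $\mathrm{TV}$ for the total variation distance. Sums of sets are Minkowski sums, and $\tilde O$ hides logarithmic factors. All selections are taken measurable.

We use three standard facts. A nonnegative supermartingale starting at $1$ ever reaches $e^a$ with probability at most $e^{-a}$ (Ville's inequality). Two random vectors can be coupled so that they differ with probability equal to their $\mathrm{TV}$ distance. A polynomial $f$ of degree at most two in independent uniform signs satisfies~\cite[Thm.~9.21]{od}
\begin{equation}\label{eq:hyper}
(\E|f|^q)^{1/q}\le(q-1)(\E f^2)^{1/2},\qquad q\ge2 .
\end{equation}

\begin{lemma}\label{lem:union}
Let $D_1,\dots,D_T$ be adapted events. Suppose that $D_k$ has probability at most $a_k$ given the past, where $a_k\ge0$ is determined by the past. Then
$\Prb(\bigcup_kD_k)\le2\,\E\min\{1,\sum_ka_k\}$.
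\end{lemma}
\begin{proof}
Let $A_k=\sum_{j\le k}a_j$. The union is covered by $\{A_T>1\}$ and the events $D_k\cap\{A_k\le1\}$. Its probability is thus at most $\Prb(A_T>1)+\E\sum_{k:A_k\le1}a_k$, and each term is at most $\E\min\{1,A_T\}$.
\end{proof}

\section{Problem Formulation}

\subsection{Data-generating LPV system and constraints}

As in~\cite{mgp}, the plant is
\begin{equation}\label{eq:sys}
x_{k+1}=\sum_{j=1}^sp_{k,j}A_o^jx_k+B_ou_k+w_k=M_oz_k+w_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, $p_k\in\cP\subset\R^s$, and unknown $M_o=[A_o^1\cdots A_o^s\ B_o]$. The regressor is $z_k=\phi(x_k,p_k,u_k)$, where
\[
\phi(x,p,u)\triangleq\begin{bmatrix}p\otimes x\\u\end{bmatrix}\in\R^d,\qquad d\triangleq ns+m .
\]
The map $\phi$ is linear in $(x,u)$ for fixed $p$, and in $(p,u)$ for fixed $x$. The set $\cP$ is a polytope. The constraint sets $\cX,\cU$ are polytopes with the origin in their interiors. The disturbance lies in the unit ball $\cW$ of a known norm $|w|_w\triangleq\max_{i\le n_w}|h_i^\top w|$.

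\begin{assumption}\label{as:noise}
The $w_k$ are i.i.d. There are $\nu\in(0,1]$ and a known $b\ge1$ such that, for all $a\in[0,1]$ and $v\in\R^n$,
\begin{enumerate}
\item[$(i)$] $\Prb(\pm h_i^\top w_k\ge1-a)\ge\nu a$ for each $i$ and each sign;
\item[$(ii)$] $\Prb(|w_k|_w>1-a)\le ba$ and $\mathrm{TV}(w_k,w_k+v)\le b|v|_w$.
\end{enumerate}
\end{assumption}

Part $(i)$ is the usual tightness condition~\cite{li}. The uniform law on a box has $\nu=1/2$ and $b=n$.

\subsection{Set of admissible LPV models and its width}

Let $\cM_0$ be a known polytope containing $M_o$, obtained for example from earlier data. After $N$ samples, the \emph{admissible models} are
\begin{equation}\label{eq:MN}
\cM_N\triangleq\{M\in\cM_0:\ x_{k+1}-Mz_k\in\cW,\ k\le N\}.
\end{equation}
The \emph{width} of a model set $\cM$ is the seminorm
\[
\omega(z)\triangleq\max_{M,M'\in\cM}|(M-M')z|_w .
\]
It measures prediction uncertainty in units of the disturbance. The width of $\cM_k$ is denoted by $\omega_k$, so that $\omega_{k+1}\le\omega_k$. Fix $V_0\succ0$ and $R\ge1$ such that $\omega_0(z)\le\|z\|_{V_0^{-1}}$ for all $z$, and $\|\phi\|_{V_0^{-1}}\le R$ on $\cX\times\cP\times\cU$. For given $N$ and $\delta\in(0,1)$, put
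\begin{equation}\label{eq:Gamma}
\ell\triangleq\ln\frac{8n_wdNR}{\delta},\qquad
\Gamma\triangleq\frac{10^5\,d^{3/2}\ell^{7/2}}{\nu}.
\end{equation}

\subsection{Gain-scheduled invariance and safe experiments}

A set $\cS\subseteq\cX$ is RCI for $\cM$ if, for all $x\in\cS$ and $p\in\cP$, there is $u\in\cU$ with
\begin{equation}\label{eq:rci}
M\phi(x,p,u)+\cW\subseteq\cS\quad\forall M\in\cM .
\end{equation}
The feedback may be nonlinear. Unions, convex hulls and closures of RCI sets are RCI, so there is a compact convex maximal RCI set $\cS(\cM)$. The data \emph{certify} $\cS(\cM_N)$, and the target is $\cS^\star\triangleq\cS(\{M_o\})$.

\begin{assumption}\label{as:seed}
We know $\mu\in(0,1)$, a compact set $\cS_0\subseteq(1-\mu)\cX$ with the origin in its interior, and a continuous feedback $\cK_0:\cS_0\times\cP\to(1-\mu)\cU$ such that
\[
M\phi(x,p,\cK_0(x,p))+(1+\mu)\cW\subseteq\cS_0
\]
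for all $x\in\cS_0$, $p\in\cP$, $M\in\cM_0$. The experiment starts in $\cS_0$, and the experimenter selects $p_k$.
\end{assumption}

Any feasible solution of the program in~\cite{mgp}, posed with these tightened sets, provides such a pair $(\cS_0,\cK_0)$.

Two constants of the true plant enter the bounds. The \emph{settling time} $\tau\ge1$ is the least integer with the following property. For every $j\ge\tau$ and $x\in\cS^\star$, some causal scheduled feedback steers the undisturbed plant from $x$ into $\cW$ in exactly $j$ steps, for all scheduling sequences, with states in $2\cX$ and inputs in $2\cU$.

This time is finite. Let $\cX\subseteq\varrho\cW$ with $\varrho>1$. If $\cS^\star$ lies in a convex set that the undisturbed plant can contract by a factor $c<1$ within the doubled constraints, then $\tau\le\lceil\ln(2\varrho)/(1-c)\rceil$. The set $\cS^\star$ itself qualifies with $c=1-1/\varrho$, since $x+\cW\subseteq\cS^\star$ implies $x\in(1-1/\varrho)\cS^\star$.

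A \emph{safe trajectory} of length $T$ is a solution of~\eqref{eq:sys} with $x_1=0$ and with $u_k\in\cU$, $w_k\in\cW$, $x_{k+1}\in\cS^\star$ for $k\le T$. We write $\|w\|_1\triangleq\sum_{k\le T}|w_k|_w$. Let $\cZ^\star$ be the set of $\phi(x,p,u)$, with $(x,p,u)\in\cS^\star\times\cP\times\cU$, such that $M_o\phi+\cW\subseteq\cS^\star$. The \emph{reachability index} $\kappa_T$ is the least number such that
\begin{equation}\label{eq:kappa}
\max_{z\in\cZ^\star}|\theta^\top z|\le\kappa_T\sup\frac{\sum_{k\le T}|\theta^\top z_k|}{1+b\|w\|_1}\quad\forall\theta\in\R^d,
\end{equation}
where the supremum is over safe trajectories of length $T$. It measures how far $\cZ^\star$ extends beyond what can be visited. For $T\ge2$ it is finite without any controllability assumption, because small inputs and disturbances generate regressors whose span contains $\cZ^\star$.

A \emph{safe experiment} $\pi$ of length $T$ is a causal, possibly randomized, rule for choosing $(p_k,u_k)$ that generates only safe trajectories. It may depend on $M_o$. We denote by $\cM^\pi$ the set~\eqref{eq:MN} built from its data.

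\begin{problem}
Without knowing $M_o$, generate one trajectory that satisfies the constraints for all disturbances in $\cW$ and such that, for $N$ as small as possible: $1)$ $\cS(\cM_N)\supseteq(1-\epsilon)\cS^\star$; $2)$ $\cM_N\subseteq\cM^\pi$ with high probability, for any given safe experiment $\pi$.
\end{problem}

Under $2)$, every set and controller certified by the data of $\pi$ is also certified by ours.

\section{Data-Based Bounds on Admissible Models and Invariance}

\subsection{A bound that needs no excitation}

Let $\lambda\triangleq30\ell$. From the regressors we compute
\begin{equation}\label{eq:V}
\begin{aligned}
a_k&\triangleq\lambda\|z_k\|_{V_{k-1}^{-1}},&q_k&\triangleq\nu\min\{1,a_k\},\\
g_k&\triangleq z_k/a_k,&V_k&\triangleq V_{k-1}+q_kg_kg_k^\top,
\end{aligned}
\end{equation}
with $g_k=0$ if $z_k=0$. The idea is that sample $k$ is useful when the disturbance falls within $a_k$ of a facet of $\cW$, which has probability at least $q_k$.

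\begin{theorem}[Cumulative width]\label{thm:width}
Let Assumption~\ref{as:noise}$(i)$ hold. Let each $z_k$ be chosen in any way before $w_k$ is drawn, with $\|z_k\|_{V_0^{-1}}\le R$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:ell}
\omega_t(z)\le18\lambda\sqrt{d\ell}\,\|z\|_{V_t^{-1}}\quad\forall t\le N,\ z\in\R^d,
\end{equation}
and, for all $0=t_0<t_1<\dots\le N$,
\begin{equation}\label{eq:cum}
\sum_{i\ge1}\min\Big\{1,\sum_{t_{i-1}<k\le t_i}\omega_{t_{i-1}}(z_k)\Big\}\le\Gamma .
\end{equation}
\end{theorem}

\begin{proof}
By a change of regressor coordinates, assume $V_0=I$.

\emph{Step 1: total weight.} For $z_k\neq0$ we have $\|g_k\|_{V_{k-1}^{-1}}=1/\lambda$. Hence
\begin{equation}\label{eq:step}
V_k\preceq\Big(1+\frac{q_k}{\lambda^2}\Big)V_{k-1},\quad
\frac{\det V_k}{\det V_{k-1}}=1+\frac{q_k}{\lambda^2}.
\end{equation}
Moreover $q_k\|g_k\|^2\le\|z_k\|^2/a_k\le R\|V_{k-1}\|^{1/2}$, so $\|V_k\|^{1/2}\le1+kR$ by induction. Thus $\ln\det V_N\le2d\ell$. Since $\ln(1+x)\ge x/2$ on $[0,1]$,
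\begin{equation}\label{eq:sumq}
\textstyle\sum_{k\le N}q_k\le4\lambda^2d\ell .
\end{equation}

\emph{Step 2: the good event.} Put $\rho\triangleq9\lambda\sqrt{d\ell}$. A \emph{scale} is a number $\alpha\in\{1,2,4,\dots\}$ with $\alpha\le\rho/\lambda$. There are at most $1+\log_2(9\sqrt{d\ell})\le3\ell$ scales. Fix $i\le n_w$, a scale $\alpha$, and a code $c\in\{0,\pm1\}^N$ with $|c|$ nonzero entries. Define
\[
G_k\triangleq\alpha\lambda^2\sum_{j\le k}c_jg_j,\qquad
\hat f_k\triangleq g_k^\top V_{k-1}^{-1}G_{k-1}.
\]
Call $k$ a \emph{test} if $c_k=0$ and $|\hat f_k|>2\alpha$. A test \emph{succeeds} if
\[
-\sign(\hat f_k)\,h_i^\top w_k\ge1-\min\{1,a_k\}.
\]
The value $\hat f_k$ is known before $w_k$ is drawn, so a test succeeds with conditional probability at least $q_k$. Consider the process equal to $\exp(\sum_{\text{tests }k\le t}q_k)$ before the first success and to zero from then on. It is a supermartingale, because $e^q(1-q)\le1$. By Ville's inequality, except with probability $e^{-(|c|+2)\ell}$, for all $t\le N$,
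\begin{equation}\label{eq:good}
\text{no success up to }t\ \Rightarrow\sum_{\text{tests }k\le t}q_k\le(|c|+2)\ell .
\end{equation}
At most $(2N)^j$ codes have $|c|=j$, and $2Ne^{-\ell}\le1/4$. So~\eqref{eq:good} holds for all $(i,\alpha,c)$ except with probability $4n_w\ell e^{-2\ell}\le\delta/2$. We work on this event.

\emph{Step 3: encoding a model.} We claim that $\|(M-M_o)^\top h_i\|_{V_t}<\rho$ for all $i$, $t\le N$ and $M\in\cM_t$. This implies~\eqref{eq:ell}. Suppose the claim fails. As $\cM_t$ is convex and contains $M_o$, there is $M\in\cM_t$ such that $\theta=(M-M_o)^\top h_i$ has $\|\theta\|_{V_t}=\rho$. Also $\|\theta\|\le1$ by the choice of $V_0$. For $k\le t$ put $f_k\triangleq\theta^\top g_k$. Then $|f_k|\le\rho/\lambda$, and admissibility of $M$ gives
\begin{equation}\label{eq:adm}
|h_i^\top w_k-a_kf_k|\le1 .
\end{equation}
Given a scale $\alpha$, define a code recursively: $c_k=\sign(f_k-\hat f_k)$ if $k\le t$ and $|f_k-\hat f_k|>\alpha$, and $c_k=0$ otherwise. Since $V_k\succeq V_{k-1}$,
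\[
\|G_k\|^2_{V_k^{-1}}\le\|G_{k-1}\|^2_{V_{k-1}^{-1}}+2\alpha\lambda^2c_k\hat f_k+\alpha^2\lambda^2c_k^2 .
\]
Summing, and using $\|G_t\|^2_{V_t^{-1}}\ge2\theta^\top G_t-\rho^2$, we obtain
\[
2\alpha^2\lambda^2|c|\le2\alpha\lambda^2\sum_{k\le t}c_k(f_k-\hat f_k)\le\rho^2+\alpha^2\lambda^2|c| .
\]
Therefore $|c|\le K_\alpha\triangleq\rho^2/(\alpha\lambda)^2$, where $K_\alpha\ge1$.

\emph{Step 4: contradiction.} At a test $k\le t$ of this code, $a_k>0$, $|f_k|>\alpha\ge1$, and $f_k$ has the sign of $\hat f_k$. A success would violate~\eqref{eq:adm}, so~\eqref{eq:good} applies. Every $k\le t$ with $|f_k|>3\alpha$ either has $c_k\ne0$ or is a test. Hence
\[
\sum_{k\le t:\,|f_k|>3\alpha}q_k\le|c|+(|c|+2)\ell\le4\ell K_\alpha .
\]
Each $|f_k|>3$ lies in $(3\alpha,6\alpha]$ for some scale $\alpha$. With~\eqref{eq:sumq},
\begin{align*}
\rho^2&=\|\theta\|^2+\sum_{k\le t}q_kf_k^2
\le1+36\lambda^2d\ell+\sum_\alpha144\,\alpha^2\ell K_\alpha\\
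&\le\tfrac{37}{81}\rho^2+\tfrac{432}{900}\rho^2<\rho^2 .
\end{align*}
This contradiction proves the claim.

\emph{Step 5: summation.} Let $A_i$ be the sum of $\min\{1,a_k\}$ over $t_{i-1}<k\le t_i$. If $A_i<1$, then on this interval $a_k<1$ and, by~\eqref{eq:step}, $V_k\preceq e^{1/\lambda^2}V_{t_{i-1}}$. By~\eqref{eq:ell}, the $i$-th term of~\eqref{eq:cum} is then at most $19\sqrt{d\ell}\,A_i$. The same bound is trivial if $A_i\ge1$. Finally $\sum_iA_i\le4\lambda^2d\ell/\nu$ by~\eqref{eq:sumq}, which gives~\eqref{eq:cum}.
\end{proof}

The proof uses only the regression structure of~\eqref{eq:sys}. In a linear bandit, the regret of an optimistic choice is at most the width at that choice. For bounded rewards and under Assumption~\ref{as:noise}$(i)$, \eqref{eq:cum} thus gives regret $\tilde O(d^{3/2})$, compared with $\tilde O(d^3)$ in~\cite{xuli}.

\subsection{Invariance condition}

\begin{lemma}\label{lem:mix}
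Let Assumption~\ref{as:seed} hold and $M_o\in\cM\subseteq\cM_0$. Suppose that the width of $\cM$ is at most $\eta$ on $\cZ^\star$, and let $\eta/\mu\le\epsilon\le1$. Then $(1-\epsilon)\cS^\star+\epsilon\cS_0$ is RCI for $\cM$, even with the disturbance set $(1+\epsilon\mu-\eta)\cW$. In particular, $\cS(\cM)\supseteq(1-\epsilon)\cS^\star$.
\end{lemma}
\begin{proof}
Let $x=(1-\epsilon)x^\star+\epsilon x^0$ with $x^\star\in\cS^\star$, $x^0\in\cS_0$, and let $p\in\cP$. Choose $u^\star$ with $z^\star=\phi(x^\star,p,u^\star)\in\cZ^\star$. Put $u^0=\cK_0(x^0,p)$ and $z^0=\phi(x^0,p,u^0)$. Under the input $(1-\epsilon)u^\star+\epsilon u^0$ and any $M\in\cM$, every successor lies in
\begin{align*}
&(1-\epsilon)M_oz^\star+\epsilon Mz^0+(1+\epsilon\mu)\cW\\
&\quad=(1-\epsilon)(M_oz^\star+\cW)+\epsilon\big(Mz^0+(1+\mu)\cW\big),
\end{align*}
which is contained in $(1-\epsilon)\cS^\star+\epsilon\cS_0$.
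\end{proof}

If $\epsilon\mu>\eta$, an RCI polytope containing this set is found in finitely many steps, as in~\cite[Thm.~2]{rt}. The backward iteration from $\cX$ with the enlarged disturbance set gives nested polytopes $\mathcal R_i$ that contain the set. Eventually $\mathcal R_i\subseteq\mathcal R_{i+1}+(\epsilon\mu-\eta)\cW$, and then $\mathcal R_{i+1}$ is RCI for $\cM$.

\section{Safe Experiments for Maximization of the RCI Set}

Assumptions~\ref{as:noise} and~\ref{as:seed} hold throughout this section. The experiment is divided into episodes. The length of episode $i$ is the largest power of two dividing $i$, which gives $1,2,1,4,1,2,1,8,\dots$ Within an episode of length $L$ we number the steps $1,\dots,L$. We write $\cM$ and $\omega$ for the model set and its width at the start of the episode, and $\hat M$ for an arbitrary element of $\cM$.

\subsection{Probing within the constraints}

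Let $\gamma\triangleq\mu/3$. The controller carries an internal \emph{probe} state,
\begin{equation}\label{eq:probe}
e_1=0,\quad e_{k+1}=\hat M\psi_k+r_k,\quad\psi_k\triangleq\phi(e_k,p_k,v_k),
\end{equation}
where it chooses $p_k$, $v_k$ and the virtual disturbance $r_k$. It applies
\begin{equation}\label{eq:u}
u_k=\cK_0(y_k,p_k)+v_k,\qquad y_k\triangleq x_k-e_k .
\end{equation}
A step $(e,p,v,r)$ is \emph{small} if
\[
e\in\mu\cX,\quad v\in\mu\cU,\quad\omega(\phi(e,p,v))\le\gamma,\quad|r|_w\le2\gamma .
\]
Let $\cE_0=\{0\}$. Let $\cE_j$ be the set of $e$ from which, for every $p\in\cP$, some small step leads into $\cE_{j-1}$. It suffices to check the vertices of $\cP$, so these sets are polytopes that can be computed from the data. They contain the origin. A probe is \emph{admissible} if its steps are small and $e_{k+1}\in\cE_{L-k}$ for all $k\le L$.

\begin{lemma}[Safety]\label{lem:safe}
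Let an episode start in $\cS_0$ and use an admissible probe. For every plant $M\in\cM$ and all disturbances in $\cW$, we have $x_k\in\cX$ and $u_k\in\cU$, and the episode ends in $\cS_0$.
\end{lemma}
\begin{proof}
By linearity of $\phi$,
\begin{equation}\label{eq:y}
\begin{aligned}
y_{k+1}&=M\phi(y_k,p_k,\cK_0(y_k,p_k))+w_k+\tilde w_k,\\
\tilde w_k&\triangleq(M-\hat M)\psi_k-r_k\in\mu\cW .
\end{aligned}
\end{equation}
So $y_k\in\cS_0$ by induction. Then $x_k\in(1-\mu)\cX+\mu\cX=\cX$, and likewise $u_k\in\cU$. Finally $e_{L+1}=0$.
\end{proof}

By the definition of $\cE_j$, an admissible continuation exists for every value of $p_k$. Safety is therefore kept even if the measured scheduling departs from the plan.

\subsection{A probe follows the plant or finds uncertainty}

Admissibility looks ahead over all scheduling sequences, so it could confine the probe to a small region. The next lemma breaks this circularity: whenever admissibility blocks a motion that is safe for the true plant, a regressor of large width can be reached instead.

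\begin{lemma}\label{lem:follow}
Let $L\ge T+\tau$. Let $(\bar e_k,\bar p_k,\bar v_k,\bar w_k)_{k\le T}$ solve~\eqref{eq:sys} with $\bar e_1=0$, $\bar e_{k+1}\in\gamma\cS^\star$, $\bar v_k\in\gamma\cU$ and $\bar w_k\in\gamma\cW$. Set $\bar w_k=0$ for $k>T$. There is an admissible probe, whose $k$-th step depends only on the first $k$ entries of this sequence, such that:
\begin{enumerate}
\item[$(i)$] $r_k=(M_o-\hat M)\psi_k+\sigma_k\bar w_k$ with $\sigma_k\in[0,1]$, for $k<L$;
\item[$(ii)$] $(e_k,p_k,v_k)=(\bar e_k,\bar p_k,\bar v_k)$ for all $k\le T$, or $\omega(\psi_k)=\gamma$ for some $k\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_0=0$ on $\gamma\cW$ and $F_0=\infty$ elsewhere. For $j\ge1$ and $\psi=\phi(e,p,v)$, define
\begin{align*}
Q_j(e,p,v,w)&\triangleq\max\{\omega(\psi),F_{j-1}(M_o\psi+w)\},\\
F_j(e)&\triangleq\max_{p\in\cP}\min_vQ_j(e,p,v,0),
\end{align*}
with $Q_j=\infty$ unless $(e,v)\in\mu\cX\times\mu\cU$. The inner minimum is convex in $p$, so the maximum is attained at a vertex. By induction, $F_j$ and $Q_j(\cdot,p,\cdot,\cdot)$ are convex polyhedral functions. Hence they are continuous where finite, and the minima are attained. We have $F_j(0)=0$. By the definition of $\tau$, $F_j$ is finite on $\gamma\cS^\star$ for $j\ge\tau$.

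We choose $(p_k,v_k,\sigma_k)$ so that, at every step,
\begin{equation}\label{eq:Q}
Q_{L-k+1}(e_k,p_k,v_k,\sigma_k\bar w_k)\le\gamma,
\end{equation}
where $e_{k+1}=M_o\psi_k+\sigma_k\bar w_k$ for $k<L$. This gives $F_{L-k}(e_{k+1})\le\gamma$. So~\eqref{eq:Q} can always be met at the next step, for any $p$, by a minimizing input and $\sigma=0$.

Copy the given sequence, with $\sigma_k=1$, as long as~\eqref{eq:Q} permits. If this lasts until step $T$, finish with minimizing inputs. The first alternative of $(ii)$ then holds.

Otherwise, let $k\le T$ be the first step at which copying fails, and keep $p_k=\bar p_k$. At $(\bar v_k,\bar w_k)$ the left side of~\eqref{eq:Q} exceeds $\gamma$. It is finite there, because $\bar e_{k+1}\in\gamma\cS^\star$ and $L-k\ge\tau$. At $(v^\circ,0)$, with $v^\circ$ a minimizing input, it is at most $\gamma$. Choose a point between the two at which it equals $\gamma$. Afterwards use a maximizing $p$, a minimizing $v$, and $\sigma=0$. If~\eqref{eq:Q} is an equality at step $k$ and $\omega(\psi_k)<\gamma$, then $F_{L-k}$ equals $\gamma$ at the successor. Since $F_0$ never equals $\gamma$, this forces $k<L$, and~\eqref{eq:Q} is an equality at step $k+1$ too. Hence $\omega(\psi_k)=\gamma$ for some $k\le L$.

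It remains to check admissibility. Define $r_k$ by $(i)$ for $k<L$, and let $r_L=(M_o-\hat M)\psi_L-M_o\psi_L$. By~\eqref{eq:Q} these vectors lie in $2\gamma\cW$, and $e_{L+1}=0$. The same choices of $r$ show by induction that $\{F_j\le\gamma\}\subseteq\cE_j$ for $j\ge1$.
\end{proof}

\subsection{Certifying the maximal RCI set}

The \emph{score} of an episode is
\begin{equation}\label{eq:score}
J\triangleq\E\min\Big\{1,\,b\sum_{k\le L}\omega(z_k)\Big\},
\end{equation}
where the expectation is conditional on the earlier episodes. Define
\begin{equation}\label{eq:Delta}
\Delta_T\triangleq\frac{10^4\,b\,\Gamma\ell}{\mu}\,\frac{T+\tau}{N}
=\tilde O\Big(\frac{b\,d^{3/2}}{\mu\nu}\,\frac{T+\tau}{N}\Big).
\end{equation}

\begin{lemma}\label{lem:count}
Suppose that all episodes use admissible probes. With probability at least $1-\delta$, for every $T$ with $\Delta_T<1$, some episode completed by time $N$ has length at least $T+\tau$ and score at most $\mu\Delta_T/400$.
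\end{lemma}
\begin{proof}
Let $I$ be the number of completed episodes, which is deterministic. Let $Y_i$ be the realized minimum in~\eqref{eq:score} for episode $i$, and $J_i$ its score. By Lemma~\ref{lem:safe} and~\eqref{eq:cum}, $\sum_iY_i\le b\Gamma$ with probability at least $1-\delta/2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_i(J_i/2-Y_i)$ is a supermartingale. So with probability at least $1-\delta$,
\[
\textstyle\sum_{i\le I}J_i\le2b\Gamma+2\ln(2/\delta)\le3b\Gamma .
\]
The first $I+1$ episodes last more than $N$ steps, and at most $(I+1)(1+\log_2(I+1))\le2\ell(I+1)$ steps. Let $L$ be the power of two in $[T+\tau,2(T+\tau))$. The number of completed episodes of length at least $L$ is
\[
\Big\lfloor\frac IL\Big\rfloor\ge\frac{I+1}{L}-1\ge\frac{N}{8\ell(T+\tau)},
\]
where we used $\Delta_T<1$. One of them has score at most $24b\Gamma\ell(T+\tau)/N\le\mu\Delta_T/400$.
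\end{proof}

\noindent\textbf{Algorithm 1: episode of length $L$.} Over $t\le L$ and admissible probes, solve the deterministic program
\begin{equation}\label{eq:plan}
\begin{array}{ll}
\max&\sum_{k\le t}\omega(\psi_k)\\[2pt]
\text{subject to:}&b\sum_{k<t}\big(\omega(\psi_k)+|r_k|_w\big)\le\tfrac12 .
\end{array}
\end{equation}
Toss a fair coin. On heads, apply~\eqref{eq:u} with the optimal probe. On tails, apply~\eqref{eq:u} with the same scheduling and the zero probe. Then update the model set.

\smallskip
The feasible set of~\eqref{eq:plan} is compact and contains the zero probe. The algorithm does not use $\nu$, $\tau$, $\kappa_T$, $T$, $N$ or $\delta$.

\begin{theorem}[Safe certification]\label{thm:main}
Under Assumptions~\ref{as:noise} and~\ref{as:seed}, Algorithm~1 never violates the constraints. Fix $N$ and $\delta$. With probability at least $1-\delta$, for every $T\ge2$ with $\Delta_T<1$:
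\begin{enumerate}
\item[$(i)$] every safe trajectory of length $T$ satisfies
\[
\textstyle b\sum_{k\le T}\omega_N(z_k)\le(1+b\|w\|_1)\,\Delta_T;
\]
\item[$(ii)$] $\cS(\cM_N)\supseteq(1-\epsilon)\cS^\star$ whenever $\kappa_T\Delta_T/(b\mu)\le\epsilon\le1$.
\end{enumerate}
In particular, for any $T\ge2$, the set $(1-\epsilon)\cS^\star$ lies in the certified set after
\begin{equation}\label{eq:rate}
N=\tilde O\Big(\frac{(T+\tau)\,d^{3/2}}{\mu\nu}\Big(b+\frac{\kappa_T}{\mu\epsilon}\Big)\Big)
\end{equation}
samples.
\end{theorem}

\begin{proof}
Safety follows from Lemma~\ref{lem:safe}. Consider an episode with $L\ge T+\tau$, and let $\Omega$ be the optimal value of~\eqref{eq:plan}.

\emph{The score is comparable to $\Omega$.} On heads, the vectors $\tilde w_k$ in~\eqref{eq:y}, with $M=M_o$, are fixed at the start of the episode and satisfy $b\sum_{k<t}|\tilde w_k|_w\le1/2$. On tails they vanish. By Assumption~\ref{as:noise}$(ii)$, the two runs can be coupled so that, with probability at least $1/2$, $w_k^{\rm heads}+\tilde w_k=w_k^{\rm tails}$ for all $k<t$. On this event they share $y_1,\dots,y_t$, so $z_k^{\rm heads}-z_k^{\rm tails}=\psi_k$ for $k\le t$. The triangle inequality for $\omega$ then gives
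\begin{equation}\label{eq:JO}
J\ge\tfrac14\min\{1,b\Omega\}.
\end{equation}

\emph{A lower bound on $\Omega$.} Take a safe trajectory of length $T$, with regressors $z_k$ and disturbances $w_k$. Put
\[
\Theta\triangleq\frac{b\sum_{k\le T}\omega(z_k)}{1+b\|w\|_1},\qquad
\beta\triangleq\frac{\mu}{4(1+b\|w\|_1)}\le\gamma .
\]
Multiply its states, inputs and disturbances by $\beta$, and apply Lemma~\ref{lem:follow}. The resulting probe has $b\sum_{k\le L}\omega(\psi_k)\ge\min\{\gamma,\mu\Theta/4\}$. Let $t$ be the first index with $b\sum_{k\le t}\omega(\psi_k)\ge1/8$, or $t=L$ if there is none. By Lemma~\ref{lem:follow}$(i)$,
\[
b\sum_{k<t}\big(\omega(\psi_k)+|r_k|_w\big)\le\tfrac28+b\beta\|w\|_1\le\tfrac12 .
\]
The probe is thus feasible for~\eqref{eq:plan}, and $b\Omega\ge\frac\mu8\min\{1,\Theta\}$. With~\eqref{eq:JO} we get $J\ge\frac{\mu}{32}\min\{1,\Theta\}$.

\emph{Conclusion.} For the episode given by Lemma~\ref{lem:count}, $\min\{1,\Theta\}\le\Delta_T<1$. As $\omega_N\le\omega$, this proves $(i)$. Now apply~\eqref{eq:kappa} to $\theta=(M-M')^\top h_i$ with $M,M'\in\cM_N$. By $(i)$, $\omega_N\le\kappa_T\Delta_T/b$ on $\cZ^\star$, and Lemma~\ref{lem:mix} gives $(ii)$.
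\end{proof}

\subsection{Competing with every safe experiment}

A new sample with regressor $z$ and disturbance $w$ can exclude a model of $\cM_N$ only if $|w|_w>1-\omega_N(z)$. This has probability at most $b\,\omega_N(z)$. By Theorem~\ref{thm:main}$(i)$, Algorithm~1 therefore achieves $\Prb(\cM_N\not\subseteq\cM^\pi)\le(1+bT)\Delta_T$ for every safe experiment of length $T$. Knowing the disturbance law removes the factor $1+bT$ in the symmetric case.

\smallskip
\noindent\textbf{Algorithm 2: episode of length $L$.} Among all causal policies that generate admissible probes, apply one that maximizes the score~\eqref{eq:score} computed for the plant $\hat M$.

\smallskip
This is a finite-horizon control problem whose state consists of $y$, $e$ and the accumulated width. Its dynamics and reward are continuous, and its action sets are compact with closed graph. An optimal policy exists, and it is optimal among randomized history-dependent policies~\cite[Ch.~8]{bs}.

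\begin{theorem}[Comparison with all safe experiments]\label{thm:oracle}
Let Assumptions~\ref{as:noise} and~\ref{as:seed} hold. Suppose that the law of $w_k$ is known, and that this law, $\cX$ and $\cU$ are symmetric about the origin. Then Algorithm~2 never violates the constraints. Fix $N$ and $\delta$. With probability at least $1-\delta$, the set $\cM_N$ has the following properties for every $T$ and every safe experiment $\pi$ of length $T$:
\begin{enumerate}
\item[$(i)$] an independent run of $\pi$ gives $\cM_N\subseteq\cM^\pi$, and hence $\cS(\cM_N)\supseteq\cS(\cM^\pi)$, with probability at least $1-\Delta_T$;
\item[$(ii)$] for each $M\in\cM_N$, the laws of the data of $\pi$ under $M$ and under $M_o$ are within $\mathrm{TV}$ distance $\Delta_T$.
\end{enumerate}
\end{theorem}

By $(ii)$, when $\Delta_T$ is small, no statistical test on the data of $\pi$ can reliably separate a given remaining model from the true one.

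\begin{proof}
Safety follows from Lemma~\ref{lem:safe}. We may assume $\Delta_T<1$. Consider an episode with $L\ge T+\tau$.

\emph{Changing the model.} Run one policy on two plants $M,M'\in\cM$, and let $J_M,J_{M'}$ be its scores. While the histories agree, the next states can be coupled to differ with probability at most $b\,\omega(z_k)$. By Lemma~\ref{lem:union}, the two laws of the history satisfy
\begin{equation}\label{eq:sim}
\mathrm{TV}\le2J_{M'},\qquad\text{hence}\qquad J_M\le3J_{M'} .
\end{equation}
Apply this twice, between $M_o$ and $\hat M$. The true score $J$ of Algorithm~2 is then at least $1/9$ of the true score of any policy that generates admissible probes. Such a policy may use $M_o$, and so may recover past disturbances from the states. On histories that are impossible under $M_o$, it takes any admissible step.

\emph{Four policies.} Let $(x^\pi,p^\pi,u^\pi)$ be the trajectory of $\pi$ under a disturbance sequence $w$, with regressors $z^\pi$. For $\varsigma\in\{0,\pm1\}$, let $(y^\varsigma,u^\varsigma)$ be the trajectory of the true plant under $\cK_0$, from the initial state of the episode, with scheduling $p^\pi$ and disturbance $\varsigma w$. Denote its regressors by $z^\varsigma$. With $\beta=\mu/9$ and $\varsigma=\pm1$, put
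\[
\bar e=\beta(y^0+\varsigma x^\pi-y^\varsigma),\qquad
\bar v=\beta(u^0+\varsigma u^\pi-u^\varsigma).
\]
This is an undisturbed trajectory from the origin with scheduling $p^\pi$. By symmetry and $\cS_0\subseteq\cS^\star$, its states lie in $\gamma\cS^\star$ and its inputs in $\gamma\cU$.

Policy $(\varsigma,\mathrm{on})$ simulates these trajectories, taking for $w$ the recovered disturbance multiplied by $\varsigma$. It applies the probe that Lemma~\ref{lem:follow} assigns to $(\bar e,p^\pi,\bar v,0)$. This policy is causal. Policy $(\varsigma,\mathrm{off})$ applies the same scheduling with the zero probe.

Since the law is symmetric, we may drive both policies of sign $\varsigma$ by $\varsigma w$, so that all four simulate the same run of $\pi$. By Lemma~\ref{lem:follow}$(i)$, $\tilde w_k=0$ in~\eqref{eq:y} for $k<L$. Hence $z_k^{\varsigma,\rm on}-z_k^{\varsigma,\rm off}=\psi_k$ for $k\le L$.

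If one of the two probes reaches width $\gamma$, the widths of the four runs sum to at least $\gamma$. Otherwise $z_k^{\varsigma,\rm off}=z_k^\varsigma$ for $k\le T$, and
\[
z_k^{\varsigma,\rm on}-(1-\beta)z_k^{\varsigma,\rm off}=\beta(z_k^0+\varsigma z_k^\pi).
\]
Subtracting the identities for the two signs shows that the widths sum to at least $2\beta\sum_k\omega(z_k^\pi)$. The four scores therefore sum to at least $2\beta\,\E\min\{1,b\sum_k\omega(z_k^\pi)\}$, and
\[
J\ge\frac{\mu}{162}\,\E\min\Big\{1,\,b\sum_{k\le T}\omega(z_k^\pi)\Big\}.
\]

\emph{Conclusion.} Take the episode given by Lemma~\ref{lem:count}, which does not depend on $\pi$. Since $\omega_N\le\omega$, we get $\E\min\{1,b\sum_k\omega_N(z_k^\pi)\}\le\Delta_T/2$, with $\cM_N$ held fixed. Lemma~\ref{lem:union}, applied to the events $|w_k|_w>1-\omega_N(z_k^\pi)$, gives $(i)$. The coupling behind~\eqref{eq:sim}, applied to $\pi$ and $\cM_N$, gives $(ii)$.
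\end{proof}

\section{Examples and Lower Bounds}

In this section $\cB\triangleq[-1,1]^n$, $\cW=\cB$, and the disturbance is uniform. Thus $\nu=1/2$ and $b=n$.

\subsection{The experiment must leave the initial set}

Let $n=2$, $\cP=\{1\}$, and $x^+=[1\ \,0]^\top u+w$. Let $\cX=[-\varrho,\varrho]\times[-2,2]$ and $\cU=[-\varrho,\varrho]$ with $\varrho\ge80$, so that $\cS^\star=\cX$. Let $\cM_0$ allow an error of $1/20$ in every entry. Assumption~\ref{as:seed} holds with $\cS_0=\frac32\cB$, $\cK_0=0$ and $\mu=1/4$. Here $\tau=1$. The trajectories generated by $u_1=\varrho$ and by $w_1=[0\ \,1]^\top$ give $\kappa_2\le7$. By Theorem~\ref{thm:main}, Algorithm~1 certifies a set containing $\frac12\cX$ after a number of samples polylogarithmic in $\varrho$.

Now change the $(2,1)$ entry of the state matrix to $4/\varrho$. No RCI set of this model contains $\frac12\cX$. A sample taken in $\cS_0$ excludes the model with probability at most $3/\varrho$. An experiment that stays in $\cS_0$ therefore needs at least $\varrho/6$ samples to succeed with probability $1/2$.

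\subsection{Open-loop unstable LPV plants on which the bounds are sharp}

For any $n,s\ge1$, let $m=n$ and
\begin{equation}\label{eq:ex}
\begin{gathered}
A_o^1=2I,\quad A_o^j=0\ \ (j\ge2),\quad B_o=I,\\
\cP=\{1\}\times[-1,1]^{s-1},\quad\cX=3\cB,\quad\cU=4\cB .
\end{gathered}
\end{equation}
Let $\cM_0$ consist of the $M$ with $|(M-M_o)\phi|_w\le1/8$ on $\cX\times\cP\times\cU$. We may take $V_0=I$ and $R=4\sqrt d$. Assumption~\ref{as:seed} holds with $\cS_0=\frac54\cB$, $\cK_0=-2x$ and $\mu=1/8$.

The feedback $u=-\frac43x$ shows that $\cS^\star=\cX$, and $u=-2x$ shows that $\tau=1$. For $\xi\in3\cB$, the undisturbed trajectory with $u_1=\xi$ and $u_2=-\xi$ is safe. It has $z_1=(0,\xi)$ and $z_1+z_2=(p_2\otimes\xi,0)$, so $\kappa_2\le3$. The upper bounds therefore read
\[
N=\tilde O\big(d^{3/2}(n+1/\epsilon)\big),\qquad
\Delta_T=\tilde O\big(nd^{3/2}T/N\big).
\]

In the next two statements, $N\ge d^{3/2}$, and $\cM_N$ comes from any experiment on~\eqref{eq:ex} that keeps $x_k\in\cX$. The experiment may be designed with knowledge of $M_o$. We put
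\[
r\triangleq\frac{c\,d^{3/2}}{N\ln d}\le1,
\]
where $c>0$ is a sufficiently small absolute constant.

\begin{lemma}\label{lem:wide}
Fix a row $i$. Let $p$ be a uniform vertex of $\cP$ and let $\xi$ be uniform on $\cB$, independent of each other and of the data. With probability at least $1/2$ over the data and $(p,\xi)$, there is $\theta\in\R^{ns}$ with $\theta^\top(p\otimes\xi)\ge r$ such that adding either $\theta^\top$ or $-\theta^\top$ to the first $ns$ entries of row $i$ of $M_o$ gives a model in $\cM_N$.
\end{lemma}

The proof is in the Appendix.

\begin{theorem}[Lower bounds]\label{thm:lower}
For every such experiment on~\eqref{eq:ex}:
\begin{enumerate}
\item[$(i)$] with probability at least $1/2$, $\cS(\cM_N)\not\supseteq(1-\epsilon)\cS^\star$ for all $\epsilon\in[0,r/3)$;
\item[$(ii)$] for each $T\ge2$ there is a safe experiment $\pi$ of length $T$ with $\Prb(\cM_N\not\subseteq\cM^\pi)\ge\frac13(1-e^{-nrT/24})$, where the probability is over both independent runs.
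\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Work on the event of Lemma~\ref{lem:wide}. By linearity we may take $\xi$ to be a vertex of $\cB$. Changing the signs of both $\theta$ and $\xi$ if needed, we may assume $\xi_i=1$. Suppose that $3(1-\epsilon)\xi\in\cS(\cM_N)$. Row $i$ of~\eqref{eq:rci}, for the model perturbed by $\theta^\top$, requires
\[
6(1-\epsilon)+3(1-\epsilon)r-4+1\le3 .
\]
Hence $r\le(2+r)\epsilon\le3\epsilon$.

$(ii)$ Let $\pi$ apply $u_k=-2x_k$ and independent uniform vertices $p_k$. Then $x_{k+1}=w_k$, so $\pi$ is safe. For even $k\le T$, call $(k,i)$ \emph{good} if the event of Lemma~\ref{lem:wide} holds for row $i$ with $(p,\xi)=(p_k,w_{k-1})$. There are at least $nT/3$ pairs, and the expected fraction of good ones is at least $1/2$. So with probability at least $1/3$, a quarter of them or more are good.

Goodness is independent of the disturbances of $\pi$ at even times. For a good pair, the event $w_{k,i}<r-1$ excludes a model of $\cM_N$. These events are independent, and each has probability $r/2$. The bound follows.
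\end{proof}

Up to logarithmic factors, Theorem~\ref{thm:main} is thus optimal on~\eqref{eq:ex} for $\epsilon\le c/(4n\ln d)$, and Theorem~\ref{thm:oracle}$(i)$ is optimal for all $T\ge2$. Both upper bounds use Theorem~\ref{thm:width} only through $\Gamma$, so the exponent $3/2$ in~\eqref{eq:cum} cannot be lowered either. The lower bounds concern certificates that hold for all admissible models, as in~\cite{mgp}. We do not claim optimal dependence on $\mu$, $\nu$, $\tau$ or $\kappa_T$.

\section{Conclusion}

Under tight, regular i.i.d.\ disturbances and with selectable scheduling, any RCI set certified with a margin can be grown to nearly the maximal one along a single trajectory that never violates the constraints. Up to logarithms and explicit plant constants, the worst-case number of samples for small $\epsilon$ is of order $d^{3/2}/\epsilon$. In the symmetric case with a known disturbance law, one safe experiment competes with all others at once. Polynomial-time planning, exogenous scheduling and conservative disturbance bounds remain open.

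\section{Appendix: Proof of Lemma~\ref{lem:wide}}

\begin{proof}
Let $D=ns\ge d/2$, $\zeta=p\otimes\xi$ and $\chi_k=p_k\otimes x_k$. Then $\E\zeta\zeta^\top=I/3$, $\|\zeta\|\le\sqrt D$ and $\|\chi_k\|\le3\sqrt D$. The slacks $\sigma_k=1-|w_{k,i}|$ are uniform on $[0,1]$. Both perturbed models agree with sample $k$ if $|\theta^\top\chi_k|\le\sigma_k$. Put
\[
a=\frac{D}{2000N},\quad q=2+\log_2D,\quad\theta=\frac{a}{6q\sqrt D}\,\Pi\zeta,
\]
where $\Pi$ projects onto the orthogonal complement of the span of $\{\chi_k:\sigma_k\le a\}$.

\emph{The prior.} For $x\in\cX$ and $p'\in\cP$, we have $|\theta^\top(p'\otimes x)|\le a\sqrt D/(2q)\le1/8$, since $N\ge d^{3/2}$. So both models lie in $\cM_0$.

\emph{The samples.} If $\sigma_k\le a$, then $\theta^\top\chi_k=0$. Given the data, $\chi_k^\top\Pi\zeta$ is bilinear in $(p,\xi)$ and has second moment at most $3D$. A uniform variable on $[-1,1]$ is a dyadic series of independent signs, so~\eqref{eq:hyper} applies by passing to the limit. It bounds the $L_q$ norm of $\theta^\top\chi_k$ by $a/2$. By Markov's inequality and a union bound, $|\theta^\top\chi_k|>\sigma_k$ for some $k$ with probability at most
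\[
N\int_a^1\Big(\frac{a}{2\sigma}\Big)^q\,\mathrm d\sigma\le Na\,2^{-q}=\frac1{8000}.
\]

\emph{The size of $\theta^\top\zeta$.} The expected rank of $I-\Pi$ is at most $Na$, so $\E\|(I-\Pi)\zeta\|^2\le D/6000$. Hence $\|(I-\Pi)\zeta\|^2\le D/400$ except with probability $1/15$. By Markov's inequality, at least half of the entries of $\xi$ have modulus at least $1/10$, except with probability $1/5$. In that case $\|\zeta\|^2\ge D/200$.

The three failure probabilities sum to less than $1/2$. Outside these events, both models lie in $\cM_N$ and
\[
\theta^\top\zeta=\frac{a\|\Pi\zeta\|^2}{6q\sqrt D}\ge\frac{a\sqrt D}{2400\,q}\ge r
\]
for a sufficiently small absolute constant $c$.
\end{proof}

\end{document}
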